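\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\EE}{\mathcal E}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\title{The least gain of a nearly optimal feedback with short memory for a
fully actuated linear Volterra integrodifferential equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf \underline{Abstract}:} The Riccati feedback for the equation $x'=N*x+u$ in
$\R^n$ reads the entire past of the trajectory. We consider time varying
feedbacks of gain $L$ which read only the last $h$ units of time, and we
estimate their excess cost for the process started at time $0$ with
$|x_0|\le1$. For every continuous kernel the least excess cost tends to zero with
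\[
\Lambda=h\exp\left(\pi\sqrt{2/(eLh-1)}\right)\qquad
(\Lambda=+\infty\ \mbox{ if }\ Lh\le 1/e).
\]
For a nonempty open set of data in each dimension, it has the exact order
$\min\{1,\Lambda\}$ when $h$ is small and $Lh\le1/2$. The lower bound covers
linear feedbacks, and also nonlinear ones if $n=1$. For these data, the least
gain compatible with a small prescribed excess cost is
$(eh)^{-1}\left[1+2\pi^2/\log^2h+O(|\log h|^{-3})\right]$.

\section{Introduction}

When the process is an ordinary differential equation, the solution of the
quadratic regulator problem is a feedback of the present state. For Volterra
equations the known syntheses use the past as well. A causal feedback was given
by Pritchard and You~\cite{PY}. Pandolfi~\cite{P} derived a Riccati
differential equation and the feedback
\begin{equation}\label{eq:ric}
u(t)=-B^*\Big[P_0(t)x(t)+\int_0^tP_1(t,s)x(s)\dd s\Big].
\end{equation}
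His state space replaces the infinite memory of the semigroup approach by a
memory no longer than the horizon $T$. We ask how much further the duration of
the memory can be reduced, and at what price.

The theory of~\cite{P} has since been extended to Hilbert spaces~\cite{AB} and
to tracking~\cite{P2}, and singular kernels are treated in~\cite{HLY}. The
feedbacks in these works use the whole history. In~\cite{AMP} a stochastic
Volterra problem is approximated by finite dimensional ones. This reduces the
number of stored variables, but each of them still depends on the whole past.
Lower bounds on memory have recently been proved for partially observed Markov
decision processes~\cite{KES} and for prediction~\cite{Song}. We know of no
earlier bound which relates the duration of the memory, the gain and the cost
in the Volterra regulator problem.

We take the system of~\cite{P} with $B=I$, that is
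\begin{equation}\label{eq:sys}
x'=N*x+u,\qquad x(0)=x_0\in\R^n,\qquad (N*x)(t)=\int_0^tN(t-s)x(s)\dd s,
\end{equation}
where $N$ is a continuous matrix function. The cost is
\[
J(x_0,u)=\int_0^T\left[x^*Qx+|u|^2\right]\dd t+x^*(T)Q_0x(T),\qquad
Q=Q^*\ge0,\quad Q_0=Q_0^*\ge0,
\]
and $W(x_0)$ is its minimum. The \emph{loss} of a feedback is the supremum of
$J-W$ over $|x_0|\le1$. Let $E(L,h)$ be the infimum of the loss over the
feedbacks of gain $L$ and memory $h$. Here nonlinear feedbacks are admitted if
$n=1$, and only linear ones if $n\ge2$. For $h>0$ we put
\[
\Lambda(L,h)=h\exp\left(\pi\sqrt{\frac2{eLh-1}}\right)\quad\mbox{if } Lh>\frac1e,
\qquad \Lambda(L,h)=+\infty\quad\mbox{otherwise.}
\]

We prove that $E\to0$ when $\Lambda\to0$, whatever the kernel. So the memory
can be made arbitrarily short, if the gain is large enough. Our main result is
that this condition on the gain cannot be weakened. Two optimal trajectories of
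a Volterra equation can meet, and the optimal control may drive one through the
other against the memory term. If there is such an \emph{opposed crossing}
(Definition~\ref{def:cross}), then
\[
E(L,h)\ge c\min\{1,\Lambda(L,h)\}\qquad\mbox{for small $h$ and } Lh\le1/2 .
\]
An upper bound of the same order holds under a transversality condition. In the
presence of an opposed crossing, the least gain which gives a small prescribed
loss is
\[
\frac1{eh}\left[1+\frac{2\pi^2}{\log^2h}+O\left(\frac1{|\log h|^3}\right)\right].
\]
The first two terms do not depend on the kernel, the weights, the horizon, the
dimension or the prescribed loss. Below the threshold the loss can be large.
For $n=1$, $N\equiv1$ and $Q_0\ge1$, the least loss under the condition
$Lh\le1/e$ is asymptotic to $(4T/3)^{1/3}$ as $T\to\infty$, while the optimal
cost stays bounded.

Several ideas are borrowed. The number $1/e$ is Myshkis' oscillation threshold
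for $y'(t)=-Ly(t-h)$, see~\cite{GL}. It also appears in the theory of Ryabov
and Driver on equations with small delays~\cite{Dr}. Testing a delay inequality
against a damped sine is a form of Sturmian comparison, used near the critical
case in~\cite{DS}. A correction of the type $\pi^2/\log^2$ was found by Brunet
and Derrida~\cite{BD} for fronts with a cutoff, and in our problem the memory
term acts as the cutoff. The limits of time varying memoryless output feedback
are the subject of Brockett's stabilization problem~\cite{Br}, and the
deliberate use of delays in a controller is well known, see~\cite{NM}.

Section~\ref{sec:2} defines the feedbacks and the crossings.
Section~\ref{sec:3} contains the lower bound, the construction which attains it
and the formula for the least gain. Memoryless feedbacks and the range
$Lh\le1/e$ are examined in Section~\ref{sec:4}.

\section{The feedbacks with a short memory, and the crossings of the optimal
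evolution}\label{sec:2}

We write $|\cdot|$ for the Euclidean norm and for the operator norm, and
$\|\cdot\|$ for the norm of $L^2(0,T)$. The letters $c$, $C$ denote positive
constants which do not depend on $L$, on $h$ or on the feedback.

A \emph{feedback of gain $L$ and memory $h\ge0$} is a law
$u(t)=k(t,x(t+\cdot))$, where $k:[0,T]\times C([-h,0];\R^n)\to\R^n$ is
measurable in $t$, $k(\cdot,0)\in L^2$ and
\[
|k(t,\varphi_1)-k(t,\varphi_2)|\le L\max_{[-h,0]}|\varphi_1-\varphi_2| .
\]
Trajectories are extended by $x(s)=x_0$ for $s<0$. Picard iteration shows that
the closed loop has a unique solution. The feedback is \emph{linear} if every
$k(t,\cdot)$ is linear, and \emph{memoryless} if $h=0$.

A linear feedback gives $x(t)=X(t)x_0$ and $u(t)=U(t)x_0$, where
\begin{gather}
X'=N*X+U,\qquad X(0)=I,\label{eq:pair}\\
|U(t)a|\le L\max_{t-h\le s\le t}|X(s)a|\qquad\mbox{for all $t$ and all }a\in\R^n.
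\label{eq:con}
\end{gather}
For a pair $(X,U)$ which solves~(\ref{eq:pair}) we put
$\EE=\max_{|a|\le1}[J(a,Ua)-W(a)]$.

Now let $n=1$ and let the feedback be nonlinear. Let $(x_\pm,u_\pm)$ be the
closed loop solutions with $x_0=\pm1$. Then $X=(x_+-x_-)/2$ and
$U=(u_+-u_-)/2$ satisfy~(\ref{eq:pair}) and~(\ref{eq:con}). Since $J$ is convex
and even, $\EE$ does not exceed the loss of the feedback. So, \emph{a lower
bound for $\EE$ under the constraint~(\ref{eq:con}) is a lower bound for
$E(L,h)$.}

In the opposite direction, let $X$ be a Lipschitz path with $X(0)=I$, and
define $U$ by~(\ref{eq:pair}). Suppose that
\begin{equation}\label{eq:real}
|U(t)|\,\left|X(t-\sigma(t))^{-1}\right|\le L\qquad\mbox{a.e.}
\end{equation}
for a measurable function $\sigma$ with values in $\{0,h\}$. By uniqueness,
$(X,U)$ is produced by the linear feedback
\begin{equation}\label{eq:fb}
u(t)=F(t)x(t-\sigma(t)),\qquad F(t)=U(t)X(t-\sigma(t))^{-1},
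\end{equation}
which has gain $L$ and memory $h$.

The optimal trajectory and control are $X^+(t)x_0$ and $U^+(t)x_0$. The matrix
$U^+$ is continuous, because it solves a Fredholm equation of the second kind
with continuous data~\cite[Sect.~3]{P}. Hence $X^+$ is of class $C^1$.
Optimality gives $J(x_0,u)-W(x_0)=J(0,u-U^+x_0)$. Together
with~(\ref{eq:pair}) and Gronwall's inequality, this yields
\begin{equation}\label{eq:loss}
\frac1n\|U-U^+\|^2\le\EE\le C\|(X-X^+)'\|^2,\qquad \max_{[0,T]}|X-X^+|^2\le C\EE .
\end{equation}

If $X^+$ is invertible on $[0,T]$, then the memoryless feedback
$U^+(X^+)^{-1}$ has zero loss. So we must study the zeros of $\det X^+$.

Let $X$ be a $C^1$ path of matrices and let $t_0\in(0,T)$ be a simple zero of
$\det X$. We call $t_0$ a \emph{crossing} of $X$, and we put $Y=X(t_0)$. The
formula $(\det X)'=\operatorname{tr}(X'\operatorname{adj}X)$ shows that $Y$ has
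rank $n-1$. Therefore $\operatorname{adj}Y=\nu\,v_0w_0^*$, where $\nu\ne0$ and
$v_0$, $w_0$ are unit vectors. We choose their signs so that
\[
Yv_0=0,\qquad w_0^*Y=0,\qquad w_0^*X'(t_0)v_0<0 .
\]
We have $\det(Y+D)=\nu\,w_0^*Dv_0+O(|D|^2)$. By Cramer's rule, for every $K$
there is $C_K$ such that, for all small $D\neq0$,
\begin{equation}\label{eq:cone}
|D|\le K|w_0^*Dv_0|\quad\Longrightarrow\quad
\left|(Y+D)^{-1}\right|\le\frac{C_K}{|w_0^*Dv_0|} .
\end{equation}

\begin{Definition}\label{def:cross}{\rm
A $C^1$ path $X$ with $X(0)=I$ is \emph{regular} if every zero of $\det X$ in
$[0,T]$ is a crossing. At a crossing $t_0$ of $X^+$ we put
$g_0=(N*X^+)(t_0)v_0$. The crossing is \emph{opposed} if
$w_0^*g_0>\frac23|g_0|$.}
\end{Definition}

For $n=1$, an opposed crossing is a zero of $X^+$ in $(0,T)$ at which the
velocity $(X^+)'$ and the memory term $N*X^+$ have strictly opposite signs.

\begin{Example}\label{ex}{\rm
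Let $n=1$, $N\equiv1$, $Q=0$ and $Q_0=1$. Then $X=\cosh+\cosh*\,U$, and
\[
U^+(t)=-X^+(T)\cosh(T-t),\qquad X^+(T)=\frac{\cosh T}{1+\int_0^T\cosh^2t\dd t}>0 .
\]
As $T\to\infty$ we have $U^+(t)\to-2e^{-t}$ and $X^+(t)\to(1-t)e^{-t}$, locally
uniformly. So $X^+(2)<0$ for large $T$. The function $X^+$ is a combination of
$e^{\pm t}$ and $te^{\pm t}$, hence it has at most three real zeros, counted
with multiplicity. It is positive at $0$ and at $T$, so it has exactly two
zeros in $[0,T]$, both simple. At the first one, $(X^+)'<0<N*X^+$. Thus $X^+$
is regular and has an opposed crossing.

The same holds in $\R^n$ for $N=\operatorname{diag}(1,0,\dots,0)$, $Q=0$,
$Q_0=I$, since the other diagonal entries of $X^+$ equal $1-t/(1+T)$. The
Fredholm equation shows that $X^+\in C^1$ depends continuously on $(N,Q,Q_0)$,
with the uniform norm for $N$. So \emph{both properties hold on a nonempty open
set of data, in every dimension.}}
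\end{Example}

Finally we record the damped oscillations of a delay equation. For
$0<\beta\le\pi/4$ let
\[
\alpha(\beta)=\beta\cot\beta,\qquad
\kappa(\beta)=\frac\beta{\sin\beta}\,e^{-\alpha(\beta)} .
\]
The number $\lambda=-\alpha+i\beta$ satisfies $\lambda=-\kappa e^{-\lambda}$.
Hence $e^{-\alpha\theta}\sin\beta\theta$ and its translates solve
\begin{equation}\label{eq:dde}
\phi'(\theta)=-\kappa(\beta)\,\phi(\theta-1).
\end{equation}
The function $\kappa$ increases from $1/e$ to $\kappa(\pi/4)>1/2$, and its
Taylor expansion gives $\log(e\kappa(\beta))=\beta^2/2+O(\beta^4)$. So
$\pi\sqrt{2/(e\kappa(\beta)-1)}=2\pi/\beta+O(\beta)$. Consequently, with
absolute constants,
\begin{equation}\label{eq:Lam}
c\,he^{2\pi/\beta}\le\Lambda(L,h)\le C\,he^{2\pi/\beta}\qquad
\mbox{when } Lh=\kappa(\beta).
\end{equation}

\section{The cost of an opposed crossing, the synthesis of a nearly optimal
feedback and the least gain}\label{sec:3}

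\subsection{The lower bound}\label{sec:low}

A nearly optimal path must become singular near each crossing of $X^+$. We
first introduce a scalar function which detects this event. Then we follow the
control backward in time and show that it must have been large on some interval
of length $h$.

Let $t_0$ be a crossing of $X^+$. If a matrix $X$ is close to $Y=X^+(t_0)$,
then $X$ maps $v_0^\perp$ isomorphically onto a hyperplane. Let $w$ be the unit
normal of this hyperplane which is close to $w_0$. There is a unique
$v\in v_0+v_0^\perp$ such that $Xv$ is a multiple of $w$, say
\[
Xv=yw .
\]
The quantities $v$, $w$, $y$ are smooth functions of $X$, equal to $v_0$,
$w_0$, $0$ at $X=Y$. (If $n=1$, then $v$ and $w$ are constant and $y=\pm X$.)

Along an absolutely continuous path $X(t)$ we have $X'v+Xv'=y'w+yw'$. Here
$v'\in v_0^\perp$, so that $w^*Xv'=0$ and $|v'|\le C|Xv'|$. Moreover
$w^*w'=0$ and $|w'|\le C|X'|$. Therefore
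\begin{equation}\label{eq:frame}
y'=w^*X'v,\qquad |v'|\le C\left(|X'v|+|y|\,|X'|\right).
\end{equation}
In particular, along $X^+$ the function $y$ vanishes at $t_0$ with a negative
derivative.

Fix numbers $\gamma_1<w_0^*g_0$ and $\gamma_2>|g_0|$. By
continuity and~(\ref{eq:loss}) we can choose $\delta>0$, and then
$\varepsilon_0\in(0,1)$, so that every pair with $\EE\le\varepsilon_0$ has the
following properties on $\mathcal I=[t_0-2\delta,t_0+2\delta]\subset(0,T)$:
\begin{itemize}
\item the functions $v$, $w$, $y$ are defined, and
\begin{equation}\label{eq:force}
|v|\le2,\qquad w^*(N*X)v\ge\gamma_1,\qquad |(N*X)v|\le\gamma_2;
\end{equation}
\item $y>0$ on $[t_0-2\delta,t_0-\delta]$, and $y(t_0+\delta)<0$.
\end{itemize}
Let $t_*$ be the first zero of $y$ in $\mathcal I$. Then $y>0$ on
$[t_*-\delta,t_*)$. Also, $t_*\to t_0$ and $v(t_*)\to v_0$ when $\EE\to0$.

For the rest of this subsection the crossing is opposed, so we can take
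$3\gamma_1>2\gamma_2$. The pair $(X,U)$ satisfies~(\ref{eq:con}) and
$\EE\le\varepsilon_0$.

\paragraph{An inequality with an advanced argument.}
Let $[t-h,t]\subset[t_*-\delta,t_*]$ and put
\[
d(t)=y(t)+\int_{t-h}^t|X'(r)v(r)|\dd r .
\]
By~(\ref{eq:frame}) we have $0\le y\le d(t)$ on $[t-h,t]$. Since $\|X'\|\le C$,
we have $\int_{t-h}^t|X'|\le C\sqrt h$. Using~(\ref{eq:frame}) again we get
$\int_{t-h}^t|v'|\le Cd(t)$. So, for $s\in[t-h,t]$,
\[
|X(s)v(t)|\le y(t)+\int_s^t\Big(|X'(r)v(r)|+|X'(r)|\,|v(t)-v(r)|\Big)\dd r
\le(1+C\sqrt h)\,d(t).
\]
The constraint~(\ref{eq:con}) with $a=v(t)$ gives
$|U(t)v(t)|\le(1+C\sqrt h)L\,d(t)$.

We write $t=t_*-h\theta$ and introduce the nondecreasing function
\[
\ell(\theta)=\frac1h\int_{t_*-h\theta}^{t_*}|U(r)v(r)|\dd r .
\]
From $y(t_*)=0$, (\ref{eq:pair}), (\ref{eq:frame}) and~(\ref{eq:force}) we obtain
\[
y(t)\le h\left[\ell(\theta)-\gamma_1\theta\right],\qquad
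\int_{t-h}^t|X'v|\le h\left[\ell(\theta+1)-\ell(\theta)+\gamma_2\right].
\]
Hence, for almost every $\theta\in[0,\delta/h-1]$,
\begin{equation}\label{eq:adv}
\ell'(\theta)\le(1+C\sqrt h)\,Lh\,\left[\ell(\theta+1)-\gamma_1\theta+\gamma_2\right].
\end{equation}
The bracket is at least $d(t)/h\ge0$, so the factor in front of it may be
increased.

\paragraph{The growth of $\ell$.}
Suppose that, for a small $\beta$,
\begin{equation}\label{eq:hyp}
Lh\le\kappa(\beta),\qquad he^{2\pi/\beta}\le1 .
\end{equation}
Define $b$ by $\pi/b=\pi/\beta-1$. Then $b-\beta\ge\beta^2/\pi$, so that
$\log\kappa(b)-\log\kappa(\beta)\ge c\beta^3$. On the other hand
$\sqrt h\le e^{-\pi/\beta}$. Therefore, if $\beta$ is small, the factor
in~(\ref{eq:adv}) can be replaced by $\kappa=\kappa(b)$. Put
\[
M=\frac\pi b-2,\qquad
\psi(\theta)=\frac1b\,e^{-\alpha(b)\theta}\sin\big(b(\theta+1)\big).
\]
For small $\beta$ we have $(M+1)h\le\delta$, so~(\ref{eq:adv}) holds on
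$[0,M]$. The function $\psi$ is nonnegative on $[-1,M+1]$, it vanishes at
$M+1$, and $\psi'(\theta)=-\kappa\psi(\theta-1)$. In particular
$\kappa\int_M^{M+1}\psi(\theta-1)\dd\theta=\psi(M)$. We
multiply~(\ref{eq:adv}) by $\psi$ and integrate by parts, using $\ell(0)=0$:
\begin{align*}
\kappa\int_0^M\psi(\theta)(\gamma_1\theta-\gamma_2)\dd\theta
&\le\kappa\int_1^{M+1}\psi(\theta-1)\ell(\theta)\dd\theta
-\kappa\int_0^{M}\psi(\theta-1)\ell(\theta)\dd\theta-\psi(M)\ell(M)\\
&\le\psi(M)\left[\ell(M+1)-\ell(M)\right].
\end{align*}
On $[0,M]$ we have $0\le\psi(\theta)\le(\theta+1)e^{-\theta/2}$. By dominated
convergence, when $\beta\to0$ the left hand side tends to
\[
\frac1e\int_0^\infty(\theta+1)e^{-\theta}(\gamma_1\theta-\gamma_2)\dd\theta
=\frac{3\gamma_1-2\gamma_2}e>0 .
\]
Since $\alpha(b)=1+O(b^2)$, we have
$\psi(M)\le e^{-\alpha(b)M}\le Ce^{-\pi/\beta}$. It follows that
\[
\ell(M+1)-\ell(M)\ge c\,e^{\pi/\beta}.
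\]
The left hand side is the mean of $|Uv|$ over an interval of length $h$. Now
$|v|\le2$ and $U^+$ is bounded. So, for small $\beta$, the mean of $|U-U^+|$
over this interval is also at least $c\,e^{\pi/\beta}$, with a smaller $c$. By
the Schwarz inequality and~(\ref{eq:loss}), there is $\beta_0>0$ such that
\begin{equation}\label{eq:low1}
\EE\ge c\,he^{2\pi/\beta}\qquad
\mbox{whenever~(\ref{eq:hyp}) holds with }\beta\le\beta_0 .
\end{equation}

\paragraph{Gains away from the threshold.}
We also need the weaker estimate
\begin{equation}\label{eq:low2}
\EE\ge c\,h\qquad\mbox{for small $h$ and }Lh\le1/2 .
\end{equation}
If it fails, there is a sequence of pairs with $h\to0$, $Lh\le1/2$ and
$\EE/h\to0$. Put $u_0=U^+(t_0)v_0$. By~(\ref{eq:loss}), the functions
$\theta\mapsto U(t_*+h\theta)v(t_*)$ converge to $u_0$ in $L^2(-1,1)$. Since
$X(t_*)v(t_*)=0$, the functions $h^{-1}X(t_*+h\theta)v(t_*)$ converge to
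$\theta(u_0+g_0)$ uniformly on $[-1,1]$. We pass to the limit
in~(\ref{eq:con}) and find
\[
|u_0|\le\tfrac12\max\{\theta,1-\theta\}\,|u_0+g_0|\qquad
\mbox{for a.e. }\theta\in(0,1).
\]
Letting $\theta\to1/2$ we get $|u_0|\le|g_0|/3$. But
$w_0^*(u_0+g_0)=w_0^*(X^+)'(t_0)v_0<0$, so that $|u_0|>w_0^*g_0>\frac23|g_0|$.
This contradiction proves~(\ref{eq:low2}).

Now let $h$ be small and $Lh\le1/2$. Put $\beta_h=2\pi/|\log h|$, so that
$he^{2\pi/\beta_h}=1$ and $\beta_h\le\beta_0$. If $Lh\le\kappa(\beta_h)$,
then~(\ref{eq:low1}) gives $\EE\ge c$. Otherwise $Lh=\kappa(\beta)$ with
$\beta>\beta_h$. In this case~(\ref{eq:Lam}) shows that $\EE\ge c\Lambda$,
by~(\ref{eq:low1}) if $\beta\le\beta_0$ and by~(\ref{eq:low2}) if
$\beta>\beta_0$. The pairs we have left aside have $\EE>\varepsilon_0$. We have
proved:

\begin{Theorem}\label{th:low}
Let $X^+$ have an opposed crossing. There are $c>0$ and $h_0>0$ such that
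\[
E(L,h)\ge c\min\{1,\Lambda(L,h)\}\qquad\mbox{for }0<h\le h_0,\quad Lh\le1/2 .
\]
The bound concerns all feedbacks if $n=1$, and linear feedbacks if $n\ge2$.
\end{Theorem}

\subsection{The synthesis of the feedback}\label{sec:up}

Let $Lh=\kappa=\kappa(\beta)$ with $0<\beta\le\pi/4$. We fix a regular path
$\bar X$, on which the constants may now depend. We modify it near its finitely
many crossings so that~(\ref{eq:real}) holds. The modified path first moves
away from the singular matrices, and then passes through them along half a
period of a solution of~(\ref{eq:dde}).

Put $\Gamma=(1+\max|\bar X|)\int_0^T|N|$. Then $|N*X|\le\Gamma$ for every path
with $\max|X-\bar X|\le1$. Let $R\ge\max\{1,6\Gamma\}$ be a number to be fixed
below. Note that $\kappa>1/3$, and so $\kappa R/2\ge\Gamma$.

\paragraph{The scalar profile.}
With $\alpha=\alpha(\beta)$, let
\[
\phi(\theta)=-\frac{3R}2\,e^{\alpha(1-\theta)}\,\frac{\sin\beta\theta}{\sin\beta},
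\qquad\theta_0=1-\frac\pi\beta,\qquad
H=\phi(\theta_0)=\frac{3R}2e^{\pi\cot\beta}\le\frac{3R}2e^{\pi/\beta}.
\]
By~(\ref{eq:dde}), $\phi$ increases from $0$ to $H$ on
$[\theta_0-1,\theta_0]$. It decreases from $H$ to $-3R/2$ on $[\theta_0,1]$,
and $\phi(0)=0$. We define a Lipschitz function $\xi$ by
\[
\xi(\theta)=\frac R2+\begin{cases}
\max\{R/2,\;He^{(\theta-\theta_0+1)/3}\}&\theta\le\theta_0-1,\\
H&\theta_0-1\le\theta\le\theta_0,\\
\phi(\theta)&\theta_0\le\theta\le1,\\
-3R/2&\theta\ge1.
\end{cases}
\]
Then $\xi=R$ for $\theta\le-5\pi/\beta$, and $\xi=-R$ for $\theta\ge1$. For
$\theta<\theta_0$ we have $|\xi'|\le(\xi-R/2)/3$. For $\theta_0<\theta<1$ we
have $|\xi'(\theta)|=\kappa\phi(\theta-1)\le\kappa[\xi(\theta-1)-R/2]$.
Therefore, almost everywhere,
\begin{equation}\label{eq:xi}
|\xi'(\theta)|+\Gamma\le\begin{cases}
\kappa\,\xi(\theta-1)&\mbox{if }\theta_0<\theta<1,\\
\kappa\,|\xi(\theta)|&\mbox{otherwise,}\end{cases}
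\end{equation}
and the right hand side is positive. The quantities $\sup|\xi|$, $\sup|\xi'|$
and $\int|\xi'|$ are at most $CH$. Hence
\begin{equation}\label{eq:en}
\int_\R\xi'(\theta)^2\dd\theta\le CR^2e^{2\pi/\beta}.
\end{equation}

\paragraph{The matrix path.}
Put $\rho=h(R+5\pi/\beta)$. For each crossing $t_0$ of $\bar X$, with its own
$Y$, $v_0$, $w_0$, we set
\begin{equation}\label{eq:mid}
X(t)=Y+h\,\xi\Big(\frac{t-t_0}h\Big)w_0v_0^*\qquad\mbox{for }|t-t_0|\le\rho .
\end{equation}
We set $X=\bar X$ at distance at least $2\rho$ from the crossings. On the
intervals $\rho\le|t-t_0|\le2\rho$ we interpolate linearly. We assume that
$he^{2\pi/\beta}$ is small, in dependence on $R$. Then $\rho$ and $h\sup|\xi|$
are small, the intervals belonging to different crossings are disjoint and lie
in $(0,T)$, and $|X-\bar X|\le1$.

On the interpolation intervals we write $X=Y+D$. The values of $D$ at the
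endpoints $t_0\mp\rho$ and $t_0\mp2\rho$ are $\pm Rh\,w_0v_0^*$ and
$\mp2\rho\bar X'(t_0)+o(\rho)$. Since $\rho\ge Rh$, both satisfy
\[
\pm w_0^*Dv_0\ge cRh,\qquad |D|\le\pm K\,w_0^*Dv_0,
\]
with $c$ and $K$ independent of $R$. These conditions are convex, so they hold
on the whole interval. By~(\ref{eq:cone}) we have $|X^{-1}|\le C/(Rh)$ there,
and clearly $|X'|\le C$. The same bounds hold where $X=\bar X$, because the
zeros of $\det\bar X$ are simple. Thus, outside the intervals
in~(\ref{eq:mid}),
\[
|U|\,|X^{-1}|\le\frac{C_1}{Rh},
\]
with $C_1$ independent of $R$. We now fix $R\ge eC_1$. Then~(\ref{eq:real})
holds on this set with $\sigma=0$.

On the intervals in~(\ref{eq:mid}) we have $|U|\le|\xi'|+\Gamma$. The singular
values of $X$ are $h|\xi|$ and the nonzero singular values of $Y$. So
$|X^{-1}|=1/(h|\xi|)$ where $\xi\ne0$. We take $\sigma(t)=h$ if
$\theta_0<(t-t_0)/h<1$, and $\sigma(t)=0$ otherwise. In the first case $t-h$
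still lies in $[t_0-\rho,t_0+\rho]$. Now~(\ref{eq:real}) follows
from~(\ref{eq:xi}).

So $X$ is produced by a feedback~(\ref{eq:fb}). By~(\ref{eq:en}),
\[
\|(X-\bar X)'\|^2\le C\left(\rho+he^{2\pi/\beta}\right)\le Che^{2\pi/\beta}.
\]
From~(\ref{eq:loss}) and~(\ref{eq:Lam}) we conclude that, when $\Lambda(L,h)$
is small enough,
\begin{equation}\label{eq:up}
E(L,h)\le C_0\|(\bar X-X^+)'\|^2+C(\bar X)\,\Lambda(L,h),
\end{equation}
where $C_0$ does not depend on $\bar X$. This holds for $Lh>1/2$ too. Indeed,
we can then use the smaller gain $1/(2h)$, and
$\Lambda(1/(2h),h)=Ch\le C\Lambda(L,h)$.

If $X^+$ is regular we take $\bar X=X^+$. When $\Lambda$ is not small we use
the feedback $u=0$, whose loss is a constant.

In general we take $\bar X(t)=X^+(t)+tA$. The map $(t,A)\mapsto X^+(t)+tA$ is a
$C^1$ submersion for $0<t<T$, and the matrices of rank $n-j$ form a manifold of
codimension $j^2$. By the parametric transversality theorem~\cite[Ch.~3]{H}, for
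a residual set of matrices $A$ the curve $\bar X$ is transversal to each of
these manifolds with $j\ge1$. Then it avoids those with $j\ge2$, and the zeros
of $\det\bar X$ in $(0,T)$ are simple. Also, $\det\bar X(T)\ne0$ for an open
dense set of $A$. So $\bar X$ is regular for some arbitrarily small $A$, and
the first term in~(\ref{eq:up}) can be made arbitrarily small. This proves:

\begin{Theorem}\label{th:up}
For every $n$ and every continuous kernel, $E(L,h)\to0$ when $\Lambda(L,h)\to0$.
If $X^+$ is regular, then
\[
E(L,h)\le C\min\{1,\Lambda(L,h)\}\qquad\mbox{for all }L>0,\ h>0.
\]
Linear feedbacks $u(t)=F(t)x(t-\sigma(t))$ with $\sigma(t)\in\{0,h\}$ suffice
for both statements.
\end{Theorem}

\subsection{The least gain}

Let $L_\varepsilon(h)=\inf\{L:\ E(L,h)\le\varepsilon\}$. Suppose that $X^+$ has
an opposed crossing, and fix $\varepsilon$ smaller than the constant $c$ of
Theorem~\ref{th:low}. By Theorem~\ref{th:up} there is
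$\lambda_\varepsilon\in(0,1)$ such that $\Lambda\le\lambda_\varepsilon$ implies
$E\le\varepsilon$. For $h<\lambda$, the equation $\Lambda(L,h)=\lambda$ has the
solution
\[
L=\frac1{eh}\left[1+\frac{2\pi^2}{\log^2(\lambda/h)}\right].
\]
For small $h$, the number $L_\varepsilon(h)$ lies between the values of this
expression at $\lambda=1$ and at $\lambda=\lambda_\varepsilon$. We collect the
results of this section.

\begin{Theorem}\label{th:main}
Let $X^+$ have an opposed crossing. Consider all feedbacks if $n=1$, and linear
feedbacks if $n\ge2$. For every sufficiently small fixed $\varepsilon>0$,
\[
L_\varepsilon(h)=\frac1{eh}\left[1+\frac{2\pi^2}{\log^2h}
+O\left(\frac1{|\log h|^3}\right)\right]\qquad(h\to0).
\]
If in addition $X^+$ is regular, then for small $h$ and $Lh\le1/2$
\[
c\min\{1,\Lambda(L,h)\}\le E(L,h)\le C\min\{1,\Lambda(L,h)\}.
\]
Both assumptions hold on the open sets of data of Example~\ref{ex}.
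\end{Theorem}

\section{The memoryless feedbacks, and the loss below the threshold}\label{sec:4}

We first decide when the memory can be dropped altogether.

Suppose that $w_0^*g_0>0$ at a crossing of $X^+$. We use the construction at
the beginning of Section~\ref{sec:low}, with $\gamma_1>0$. If a pair with
$\EE\le\varepsilon_0$ satisfied~(\ref{eq:con}) with $h=0$,
then~(\ref{eq:frame}) and~(\ref{eq:force}) would give $y'\ge\gamma_1-L|y|$ on
$\mathcal I$. So $y$ could not pass from positive to negative values. Hence
$E(L,0)\ge\varepsilon_0$ for every $L$.

Suppose instead that $X^+$ is regular and that $w_0^*g_0<0$ at every crossing.
Then the memory term can carry the path across. Let $\rho$ be small and put
$G_0=(N*X^+)(t_0)$. Proceeding from left to right, we modify $X^+$ near each
crossing as follows. On $[t_0-\rho,t_0+\rho]$ we solve~(\ref{eq:pair}) with
$U=0$, starting from $X(t_0-\rho)=Y-\rho G_0$. This gives
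$X(t_0+\rho)=Y+\rho G_0+o(\rho)$. We join these two values linearly to
$X^+(t_0\mp2\rho)$. As in Section~\ref{sec:up}, (\ref{eq:cone}) gives
$|U||X^{-1}|\le C/\rho$ outside the intervals $[t_0-\rho,t_0+\rho]$. On these
intervals we take $F=0$. Since $X'$ is bounded, the loss is at most $C\rho$.
So we have:

\begin{Theorem}\label{th:zero}
If $w_0^*g_0>0$ at some crossing of $X^+$, then $\inf_LE(L,0)>0$. If $X^+$ is
regular and $w_0^*g_0<0$ at every crossing, then $E(L,0)\le C/L$.
\end{Theorem}

For $n=1$, apart from degenerate zeros, opposed crossings are therefore the
only obstruction to nearly optimal memoryless control.

Next we compute the least loss for $Lh\le1/e$ when $n=1$ and $N\ge0$. Here $h$
need not be small. Let
\[
W_+=\min\{J(1,u):\ x\ge0\mbox{ on }[0,T]\}.
\]
We claim that~(\ref{eq:pair}) and~(\ref{eq:con}) imply $X>0$. Suppose that
$t_*$ is the first zero of $X$. On $[0,t_*)$ the function
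$r(t)=\max_{[t-h,t]}X/X(t)$ is continuous, $r(0)=1$ and $X'/X\ge-Lr$. If $t_1$
were the first time at which $r=e$, then $h>0$ and
\[
\log r(t_1)\le L\int_{\max\{0,t_1-h\}}^{t_1}r(t)\dd t<eLh\le1,
\]
which is absurd. (We may assume $L>0$.) So $r<e$ and $X(t)\ge e^{-eLt}$ on
$[0,t_*)$. This contradicts $X(t_*)=0$ and proves the claim. Hence the loss is
at least $W_+-W(1)$.

Conversely, a nonnegative trajectory is a limit in $H^1$ of positive Lipschitz
functions with initial value $1$. Each of these is produced by a memoryless
feedback~(\ref{eq:fb}). So $W_+-W(1)$ is the exact infimum.

We now let $T\to\infty$ with fixed weights. First let $n$ be arbitrary and
$|N|\le1$. Take $X(t)=(1-t/\tau)_+^2I$ with $\tau=(6/T)^{1/3}$. Then
$|N*X|\le\tau/3$, and for $|x_0|\le1$ the cost is at most
\begin{equation}\label{eq:T}
\frac4{3\tau}+\frac{2\tau}3+\frac{T\tau^2}9+\frac{|Q|\tau}5
=\left(\frac{4T}3\right)^{1/3}+O(T^{-1/3}).
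\end{equation}
Approximating the scalar factor by positive functions, we obtain memoryless
feedbacks with the same bound. The parabola is the one of the state constrained
example in~\cite{BDD}.

For a matching lower bound, let $n=1$, $N\equiv1$ and $Q_0\ge1$. Let $x\ge0$
attain $W_+$, which is $O(T^{1/3})$ by~(\ref{eq:T}). Put $z(t)=\int_0^tx$, so
that $u=x'-z$. Integration by parts gives
\[
W_+\ge\|x'-z\|^2+x(T)^2=\|x'\|^2+\|x\|^2+\|z-x\|^2+\big(x(T)-z(T)\big)^2 .
\]
In particular $z(T)^2=2\int_0^Txz\le3W_+$, so $z(T)=O(T^{1/6})$.

Let $m=z(\sqrt T)>0$. There is $s\le\sqrt T$ with $x(s)\le m/\sqrt T=o(1)$, and
\[
\tfrac23\left(1-x(s)^{3/2}\right)\le\int_0^s\sqrt x\,|x'|\dd t\le\sqrt m\,\|x'\| .
\]
So $\|x'\|^2\ge(4-o(1))/(9m)$. Since $z$ is nondecreasing,
\[
m(T-\sqrt T)-z(T)\le\int_{\sqrt T}^T(z-x)\dd t\le(T-\sqrt T)^{1/2}\|z-x\| .
\]
As $\|z-x\|=O(T^{1/6})$, this gives $\|z-x\|^2\ge m^2(T-\sqrt T)-o(1)$. We add
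the two estimates and minimize over $m$:
\[
W_+\ge(1-o(1))\left(\frac4{9m}+Tm^2\right)-o(1)
\ge(1-o(1))\left(\frac{4T}3\right)^{1/3}.
\]
On the other hand, the pair $x=(1-t)e^{-t}$, $u=-2e^{-t}$ shows that
$W(1)\le2+Q/4+Q_0$ for every $T$. We have proved:

\begin{Theorem}\label{th:T}
If $n=1$ and $N\ge0$, the infimum of the loss over all feedbacks with
$Lh\le1/e$ is $W_+-W(1)$, and memoryless linear feedbacks approach it. For
$N\equiv1$ and fixed $Q\ge0$, $Q_0\ge1$, this infimum is asymptotic to
$(4T/3)^{1/3}$ as $T\to\infty$, while $W(1)$ is bounded. No kernel with
$|N|\le1$, in any dimension, gives an asymptotically larger infimum.
\end{Theorem}

\begin{Remark}{\rm
Three comments on the scope of the results.
\begin{itemize}
\item The loss is measured only on the processes which start at time $0$. So
the lower bounds apply all the more to feedbacks which must be nearly optimal
from every state $(\hat x,\tilde x(\cdot))$ of~\cite{P}. The feedbacks of
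Theorem~\ref{th:up}, unlike~(\ref{eq:ric}), are not claimed to perform well
after an arbitrary history or under disturbances.
\item Theorem~\ref{th:low} holds for $x'=N*x+Bu$ with any $n\times m$ matrix
$B$, if $L$ is replaced by $|B|L$ in $\Lambda$ and in the condition
$Lh\le1/2$. The proof is the same, with $BU$ in place of $U$. The construction
in Section~\ref{sec:up} does use $B=I$.
\item For $n\ge2$ we have not determined the least gain when
$0<w_0^*g_0\le\frac23|g_0|$, and we have no lower bound for nonlinear
feedbacks.
\end{itemize}}
\end{Remark}

\begin{thebibliography}{99}

\bibitem{AMP} E. Abi Jaber, E. Miller, H. Pham, Linear--quadratic control for a
class of stochastic Volterra equations: solvability and approximation,
arXiv:1911.01900.

\bibitem{AB} P. Acquistapace, F. Bucci, Riccati-based solution to the optimal
control of linear evolution equations with finite memory, arXiv:2303.05343.

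\bibitem{Br} R. Brockett, A stabilization problem, in \emph{Open Problems in
Mathematical Systems and Control Theory}, Springer, London, 1999.

\bibitem{BD} \'E. Brunet, B. Derrida, Shift in the velocity of a front due to a
cutoff, \emph{Phys. Rev. E} 56 (1997).

\bibitem{BDD} A. E. Bryson, W. F. Denham, S. E. Dreyfus, Optimal programming
problems with inequality constraints I, \emph{AIAA J.} 1 (1963).

\bibitem{DS} Y. Domshlak, I. P. Stavroulakis, Oscillations of first-order delay
differential equations in a critical state, \emph{Appl. Anal.} 61 (1996).

\bibitem{Dr} R. D. Driver, Linear differential systems with small delays,
\emph{J. Differential Equations} 21 (1976).

\bibitem{GL} I. Gy\H ori, G. Ladas, \emph{Oscillation Theory of Delay
Differential Equations with Applications}, Clarendon Press, Oxford, 1991.

\bibitem{HLY} S. Han, P. Lin, J. Yong, Causal state feedback representation for
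linear quadratic optimal control problems of singular Volterra integral
equations, arXiv:2109.07720.

\bibitem{H} M. W. Hirsch, \emph{Differential Topology}, Springer, New York, 1976.

\bibitem{KES} E. Kutay, A. Eryilmaz, N. Shroff, Finite-memory control of POMDPs:
fundamental limits and efficient design, arXiv:2611.03414.

\bibitem{NM} S.-I. Niculescu, W. Michiels, Stabilizing a chain of integrators
using multiple delays, \emph{IEEE Trans. Automat. Control} 49 (2004).

\bibitem{P} L. Pandolfi, The quadratic regulator problem and the Riccati
equation for a process governed by a linear Volterra integrodifferential
equations, \emph{IEEE Trans. Automat. Control} 63 (2018); arXiv:1610.07127.

\bibitem{P2} L. Pandolfi, The quadratic tracking problem for systems with
persistent memory in $\R^d$, arXiv:2404.04117.

\bibitem{PY} A. J. Pritchard, Y. You, Causal feedback optimal control for
Volterra integral equations, \emph{SIAM J. Control Optim.} 34 (1996).

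\bibitem{Song} Y. Song, The cost of long memory: state, context, and stability
complexity in sequence models, arXiv:2610.08816.

\end{thebibliography}
\end{document}
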